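# A Short Proof of Corrected Generalization Bounds for Invariant / Equivariant Networks via Orbit Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariance under a permutation group $G\le S_n$ is expected to improve the generalization of neural networks. Sannai, Imaizumi and Kawano (2021) state a bound with leading term $\sqrt{C/(|G|m^{2/n})}$, where $m$ is the sample size and $C$ is independent of the input dimension $n$. We show that this statement is false, even for $1$-Lipschitz networks, and we give a short proof of its sharp correction. The proof rounds the input to a grid and counts the orbits of $G$ on that grid. It needs no quotient metric, no covering of a function space and no entropy integral. For $n\ge3$ and scalar outputs, it determines the worst-case gap of invariant $1$-Lipschitz networks up to an absolute constant, for every group and every sample size. In particular, the original inequality holds for Lipschitz classes when $C$ may depend on $|G|$, and for large $m$ the best $C$ has order $|G|^{1-2/n}$. The same proof covers equivariant networks.

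## 1 Introduction

Networks for point clouds and graphs are usually built so that relabeling the input leaves the output unchanged. One would like to know how much this restriction helps generalization. Write $R(f)$ for the expected loss of $f$, and $R_m(f)$ for its average loss on $m$ samples. The *generalization gap* of a class $\mathcal F$ is
$$\mathcal G(\mathcal F):=\sup_{f\in\mathcal F}|R(f)-R_m(f)|.$$

The main theorem of Sannai et al. (2021, Theorem 2) concerns $G$-invariant networks on $[0,1]^n$ that are bounded by $1$. It asserts that, with probability at least $1-2\varepsilon$,
$$\mathcal G(\mathcal F)\le\sqrt{\frac{C}{|G|\,m^{2/n}}}+\sqrt{\frac{2\log(1/2\varepsilon)}{m}},\tag{1}$$
with $C$ independent of $n$, $m$ and $\varepsilon$. Its proof also uses a common Lipschitz constant for the class, which is assumed in their Proposition 6.

**The theorem is false as printed, so we cannot prove it in that form.** We prove a corrected theorem and show that each correction is necessary. There are two results.

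*(i) Generalization Bound with Orbit Counts.* Let $\kappa_G(m)$ be the least $k$ such that $G$ has more than $m$ orbits on the grid with $k$ points per axis. This number determines the gap.

**Theorem 1** (Informal Theorems 2 and 4). *Let $n\ge3$. For $G$-invariant $1$-Lipschitz networks with values in $[0,1]$, the worst-case expected gap lies between $1/(4\kappa_G(m))$ and $130/\kappa_G(m)$.*

*(ii) Correct Form of Inequality (1).* For $n\ge3$ and a uniformly Lipschitz class, (1) holds for all $m$ with a constant that depends on $|G|$ (Corollary 1). It fails if we drop the Lipschitz bound, the condition $n\ge3$, or the dependence on $|G|$ (Section 6). For large $m$, invariance gains a factor of order $|G|^{1/n}$. For $S_n$ this has order $n$, rather than $\sqrt{n!}$.

The main technical point is that orbit counts are supermultiplicative in the grid size. This one-line fact replaces the geometric study of the quotient space. It holds at every scale, which is why the constants are absolute.

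### 1.1 Related Work

Sokolić et al. (2017) relate the generalization of invariant classifiers to coverings of a reduced input space. Sannai et al. (2021) and Petrache and Trivedi (2023) combine such coverings with Dudley's entropy integral. Sverdlov et al. (2026) use a covering at a single scale, and count the $S_n$-orbits of a grid as multisets, as we do.

The closest results to ours are those of Chen et al. (2023) and Tahmasebi and Jegelka (2024). They obtain the rate $(|G|m)^{-1/n}$ for Wasserstein estimation under symmetry, so this rate is not new. Section 7.2 compares the proofs.

Several of our tools are borrowed. The dyadic decomposition goes back to Dudley (1969); see also Weed and Bach (2019). We use it in the form of Kloeckner (2020, Section 2). The loss is removed by the contraction argument of Ledoux and Talagrand (1991), in the vector form of Maurer (2016). Lower bounds through the distance to the sample are also classical; see Kloeckner (2020, Remark 2.2). To our knowledge, the new parts are the use of supermultiplicativity, the two-sided bound for all $G$ and $m$, and the explicit refutation of (1).

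### 1.2 Notation

We put $I=[0,1]^n$. The Euclidean and maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Throughout, $0<\varepsilon<1/2$, and $1/2\varepsilon$ means $1/(2\varepsilon)$. The upper bounds are proved in the main text. The two lemmas and the lower bounds are proved in the supplement.

## 2 Definition and Problem Setting

### 2.1 Invariant / Equivariant Networks

A group $G\le S_n$ acts on $\mathbb R^n$ by permuting coordinates. We call $f:I\to\mathbb R^M$ *invariant* if $f(gx)=f(x)$ for all $g\in G$ and $x\in I$. When $M=n$, we call it *equivariant* if $f(gx)=gf(x)$. A *deep neural network* (DNN) is a finite composition of maps $x\mapsto\mathrm{ReLU}(Wx+b)$.

**Definition 1** (Regular Function). Let $K\ge1$. A function $f:I\to\mathbb R^M$ is *$K$-regular* if, for all $x,x'\in I$,
$$\|f(x)\|_2\le K,\qquad \|f(x)-f(x')\|_2\le K\|x-x'\|_\infty .$$

Our upper bounds hold for all such functions, whether or not they are DNNs.

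### 2.2 Learning Problem

The loss $L:\mathbb R^M\times\mathbb R^M\to[-1,1]$ is measurable and satisfies $|L(u,y)-L(u',y)|\le\|u-u'\|_2$. The samples $(X_i,Y_i)$, $1\le i\le m$, are independent copies of an arbitrary random pair $(X,Y)\in I\times\mathbb R^M$. We set
$$R(f)=\mathbb E\,L(f(X),Y),\qquad R_m(f)=\frac1m\sum_{i=1}^mL(f(X_i),Y_i).$$
A class of continuous functions on $I$ has a countable uniformly dense subclass, and this subclass has the same gap. We may therefore assume that all classes are countable and nonempty.

We use two standard tools. The first is the inequality of McDiarmid (1989). If a function $\Phi$ of $m$ independent variables changes by at most $2/m$ when one variable is changed, then
$$\mathbb P(\Phi>\mathbb E\Phi+s)\le e^{-ms^2/2}\qquad(s\ge0).\tag{2}$$
This applies to $\Phi=\pm\mathcal G(\mathcal F)$, and it is the only result that our upper bounds quote without proof. The second tool is the following.

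**Lemma 1** (Removing the Loss). *Let $\mathcal H$ be a uniformly bounded class of measurable maps $I\to\mathbb R^M$. Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^M$, independent of the data. Then*
$$\mathbb E\,\mathcal G(\mathcal H)\le\frac1{\sqrt m}+\frac6m\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\langle\xi_i,h(X_i)\rangle .$$

## 3 Orbits on Grids

**Definition 2** (Orbit Count). For an integer $k\ge1$, let $N_G(k)$ be the number of $G$-orbits on the grid $\Gamma_k:=\{0,\frac1k,\dots,\frac{k-1}k\}^n$. For $t>0$, put
$$\kappa_G(t):=\min\{k\ge1: N_G(k)>t\}.$$

### 3.1 Symmetric Group Case

An $S_n$-orbit on $\Gamma_k$ is a multiset of size $n$ drawn from $k$ values. Hence $N_{S_n}(k)=\binom{n+k-1}{n}$. This is nondecreasing in $n$, so for $n\ge3$ it is at least $\binom{k+2}3\ge k^3/6$.

### 3.2 General Finite Group Case

**Lemma 2** (Orbit Inequalities). *For every $G\le S_n$ and all integers $k,l\ge1$:*

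*(a) $N_G(kl)\ge N_G(k)\,N_G(l)$.*

*(b) $N_{S_n}(k)\le N_G(k)\le\min\{k^n,\ (k+n/2)^n/|G|\}$.*

Part (a) and the lower bound in (b) give
$$N_G(kl)\ge \frac{l^3}{6}\,N_G(k)\qquad(n\ge3).\tag{3}$$
The upper bound in (b), taken at $k=\kappa_G(t)$, gives
$$\kappa_G(t)>\max\bigl\{t^{1/n},\ (|G|t)^{1/n}-n/2\bigr\}.\tag{4}$$

## 4 Generalization Bound for Invariant DNNs

**Theorem 2** (Invariant Case). *Let $n\ge3$, $G\le S_n$ and $m\ge1$. Let $\mathcal F$ be a class of $K$-regular $G$-invariant functions $I\to\mathbb R^M$. Then $\mathbb E\,\mathcal G(\mathcal F)\le130K/\kappa_G(m/M)$, and with probability at least $1-2\varepsilon$,*
$$\mathcal G(\mathcal F)\le\frac{130K}{\kappa_G(m/M)}+\sqrt{\frac{2\log(1/2\varepsilon)}m}.$$

By (4), the first term is always at most $130K(M/m)^{1/n}$. When $|G|m\ge Mn^n$, it is also at most $260K\,(M/(|G|m))^{1/n}$. In the notation of (1), this reads as follows.

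**Corollary 1** (Corrected Form of (1)). *In the setting of Theorem 2, inequality (1) holds with probability at least $1-2\varepsilon$ for*

- *$C=130^2K^2M^{2/n}\,|G|$ and every $m\ge1$;*
- *$C=260^2K^2M^{2/n}\,|G|^{1-2/n}$ and every $m\ge Mn^n/|G|$.*

Corollary 2 below shows that the factor $|G|^{1-2/n}$ cannot be reduced.

*Proof of Theorem 2.* Write $\kappa=\kappa_G(m/M)$. By (2), it suffices to bound the expectation. If $\kappa=1$, the claim follows from $\mathcal G(\mathcal F)\le2$. Otherwise choose $J\ge0$ with $2^J<\kappa\le2^{J+1}$, and put $N_j=N_G(2^j)$. The definition of $\kappa$ gives $MN_J\le m$. There are three steps.

**First, we round the input.** Let $\pi_j:I\to\Gamma_{2^j}$ round each coordinate down to the nearest grid value. These maps commute with $G$, and
$$\pi_{j-1}\pi_j=\pi_{j-1},\qquad\|x-\pi_jx\|_\infty\le2^{-j},\qquad\|\pi_jx-\pi_{j-1}x\|_\infty\le2^{-j}.$$
Replacing $f$ by $f\circ\pi_J$ changes each of $R(f)$ and $R_m(f)$ by at most $K2^{-J}$. So Lemma 1 gives
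$$\mathbb E\,\mathcal G(\mathcal F)\le2K2^{-J}+\frac1{\sqrt m}+\frac6m\,\mathbb E\sup_{f}\sum_i\langle\xi_i,f(\pi_JX_i)\rangle .$$

**Second, we group the samples by orbit.** Write $f\circ\pi_J=\sum_{j=0}^Jf_j$, where $f_0=f\circ\pi_0$ and $f_j=f\circ\pi_j-f\circ\pi_{j-1}$ for $j\ge1$. Then $\|f_j(x)\|_2\le K2^{-j}$, and $f_j(x)$ depends on $x$ only through the orbit of $\pi_jx$.

Fix $j$ and the data, and split $\{1,\dots,m\}$ into blocks $A$ according to the orbit of $\pi_jX_i$. There are at most $N_j$ blocks, they do not depend on $f$, and $f_j(X_i)$ is constant on each of them. By the Cauchy–Schwarz inequality,
$$\begin{aligned}
\mathbb E_\xi\sup_f\sum_i\langle\xi_i,f_j(X_i)\rangle
&\le K2^{-j}\sum_A\mathbb E_\xi\Bigl\|\sum_{i\in A}\xi_i\Bigr\|_2\\
&\le K2^{-j}\sum_A\sqrt{M|A|}\ \le\ K2^{-j}\sqrt{MN_jm}.
\end{aligned}\tag{5}$$
We sum over $j$ and absorb $1/\sqrt m$ into the term $j=0$. This yields
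$$\mathbb E\,\mathcal G(\mathcal F)\le2K2^{-J}+7K\sum_{j=0}^J2^{-j}\sqrt{\frac{MN_j}m}.\tag{6}$$

**Third, we sum a geometric series.** By (3), $MN_j/m\le N_j/N_J\le6\cdot8^{j-J}$. Hence the sum in (6) is at most
$$\sqrt6\;2^{-J}\sum_{r\ge0}2^{-r/2}<9\cdot2^{-J}.$$
Therefore $\mathbb E\,\mathcal G(\mathcal F)\le65K2^{-J}\le130K/\kappa$. ∎

**Remark 1** (Dimensions one and two). Inequality (6) holds for all $n\ge1$ and $J\ge0$. Take $J=\lceil\log_2m\rceil$ and use $N_j\le2^{jn}$. The expected gap is then $O(K\sqrt{M/m})$ for $n=1$ and $O(K\sqrt{M/m}\,\log(2m))$ for $n=2$.

## 5 Generalization Bound for Equivariant DNNs

**Theorem 3** (Equivariant Case). *Theorem 2 also holds, with $M=n$, for every class of $K$-regular $G$-equivariant functions $I\to\mathbb R^n$.*

Suppose that $G$ is transitive on the coordinates, and let $\mathrm{St}(G)$ be the stabilizer of the first one. Then $|\mathrm{St}(G)|=|G|/n$. By (4), the leading term is at most $260K\,(|\mathrm{St}(G)|\,m)^{-1/n}$ once $|\mathrm{St}(G)|\,m\ge n^n$.

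*Proof of Theorem 3.* Invariance was used only to obtain (5). Now $f_j$ is equivariant, and still $f_j=f_j\circ\pi_j$. For each block $A$, choose a grid point $z_A$ and elements $g_i\in G$ with $\pi_jX_i=g_iz_A$ for $i\in A$. Then
$$\sum_{i\in A}\langle\xi_i,f_j(X_i)\rangle=\Bigl\langle\sum_{i\in A}g_i^{-1}\xi_i,\ f_j(z_A)\Bigr\rangle .$$
Given the data, the vectors $g_i^{-1}\xi_i$ are again independent standard Gaussians. So (5) is unchanged. ∎

## 6 Lower Bounds and Counterexamples

In this section $M=1$, $Y=0$ and $L(u,y)=\min\{1,|u|\}$, which is the clipped absolute loss for this label. Let $\mathcal F^G$ be the class of all $G$-invariant DNNs $I\to[0,1]$. Let $\mathcal F^G_1$ consist of its $1$-regular members, which are also $1$-Lipschitz for the Euclidean norm.

**Theorem 4** (Lower Bounds). *Let $n,m\ge1$ and $G\le S_n$. Each of the following bounds holds with probability one.*

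*(a) If $X$ is uniform on $I$, then $\mathcal G(\mathcal F^G)=1$.*

*(b) If $X$ is uniform on $I$, then $\mathcal G(\mathcal F_1^G)\ge\frac14(|G|m)^{-1/n}$.*

*(c) For a suitable $G$-invariant law of $X$, depending on $m$, we have $\mathcal G(\mathcal F_1^G)\ge1/(4\kappa_G(m))$.*

Part (a) shows that boundedness alone gives no decay in $m$. Part (c) shows that Theorem 2 is sharp up to an absolute constant when $K=M=1$. Part (b) refutes (1) even under the Lipschitz assumption.

**Corollary 2** (No Constant Independent of $n$). *Fix $n\ge3$, $G\le S_n$, $\varepsilon$, and $0<C<|G|^{1-2/n}/16$. Let $X$ be uniform on $I$. For all large $m$, inequality (1) fails for $\mathcal F_1^G$ with probability one. In particular, no single $C$ works for all the groups $S_n$.*

The condition $n\ge3$ is also needed.

**Proposition 1** (Low Dimensions). *Let $n\in\{1,2\}$, let $G$ be trivial, and let $X$ be uniform on $I$. There is an $\varepsilon$ such that, for every $C>0$ and all large $m$, inequality (1) holds for $\mathcal F_1^G$ with probability less than $1-2\varepsilon$.*

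## 7 Discussion and Comparison

### 7.1 Relation with Sannai et al. (2021)

Their proof ends by inserting an entropy estimate into Dudley's integral with a cutoff $\alpha$. This last computation is not displayed there. Ignoring logarithms and constants, for $n\ge3$ it gives
$$\alpha+\frac{\alpha^{1-n/2}}{\sqrt{|G|\,m}}.$$
At $\alpha=m^{-1/n}$, the second summand is the leading term of (1), but the first summand gains nothing from $G$. The two balance at $\alpha=(|G|m)^{-1/n}$.

The difference matters at practical sizes. Their Remark 2 takes $G=S_{100}$ and $m=9843$, and reports a leading term of order $10^{-156}$. Here $N_G(3)=5151$ and $N_G(4)=176851$, so $\kappa_G(m)=4$. By Theorem 4(c), the gap can be at least $1/16$.

### 7.2 Comparison of Proofs

The argument of Sannai et al. has five stages. It constructs a quotient metric, covers a fundamental domain while controlling boundary cubes, transfers networks to the quotient, covers the resulting function space, and applies the entropy integral. Chen et al. (2023) and Petrache and Trivedi (2023) also pass through a fundamental domain, the entropy of a Lipschitz class and the entropy integral. Tahmasebi and Jegelka (2024) use heat kernels and a Weyl law for invariant eigenfunctions. The single-scale argument of Sverdlov et al. (2026) is short, but it assumes noiseless Lipschitz labels, and optimizing its bound on the cube gives the slower rate $m^{-1/(n+2)}$.

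In our proof, Lemma 1 and (5) replace the covering of the function space and the entropy integral. Lemma 2 replaces the geometry. Rounding commutes with permutations, so no fundamental domain is chosen and there is no boundary to control. Finally, (3) holds on coarse grids as well as fine ones, so no step needs a small scale or a large sample.

## 8 Conclusion

For $n\ge3$, the worst-case gap of scalar invariant $1$-Lipschitz networks has the order of the mesh at which grid orbits first outnumber the samples. The proof consists of rounding, grouping by orbit and summing a geometric series. For large samples the gain from invariance has order $|G|^{1/n}$, and the gain $\sqrt{|G|}$ asserted in (1) is not attainable.

## References

- M. Ajtai, J. Komlós and G. Tusnády (1984). On optimal matchings. *Combinatorica* 4, 259–264.
- Z. Chen, M. A. Katsoulakis, L. Rey-Bellet and W. Zhu (2023). Sample complexity of probability divergences under group symmetry. *ICML*. Extended version: arXiv:2302.01915.
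- R. M. Dudley (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40, 40–50.
- B. R. Kloeckner (2020). Empirical measures: regularity is a counter-curse to dimensionality. *ESAIM: Probab. Stat.* 24, 408–434. Numbering follows arXiv:1802.04038.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- A. Maurer (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- C. McDiarmid (1989). On the method of bounded differences. *Surveys in Combinatorics*, 148–188.
- M. Petrache and S. Trivedi (2023). Approximation-generalization trade-offs under (approximate) group equivariance. *NeurIPS*. arXiv:2305.17592.
- A. Sannai, M. Imaizumi and M. Kawano (2021). Improved generalization bounds of group invariant / equivariant deep networks via quotient feature spaces. *UAI*, PMLR 161, 771–780. arXiv:1910.06552.
- J. Sokolić, R. Giryes, G. Sapiro and M. R. D. Rodrigues (2017). Generalization error of invariant classifiers. *AISTATS*. arXiv:1610.04574.
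- Y. Sverdlov, B. Friedman, S. Hordan and N. Dym (2026). When and how to canonize: a generalization perspective. arXiv:2605.11008.
- B. Tahmasebi and S. Jegelka (2024). Sample complexity bounds for estimating probability divergences under invariances. *ICML*. arXiv:2311.02868.
- J. Weed and F. Bach (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli* 25, 2620–2648.

## A Supplement

### A.1 Proof for Section 2

*Proof of Lemma 1.* This is the usual symmetrization and contraction argument, included for completeness. Put $D=R-R_m$ and $\ell_i(h)=L(h(X_i),Y_i)$. For any fixed $h_0\in\mathcal H$,
$$\mathcal G(\mathcal H)\le|D(h_0)|+\sup_hD(h)+\sup_h(-D(h)).$$
Since $|L|\le1$, we have $\mathbb E|D(h_0)|\le1/\sqrt m$. Let $\ell_i'$ be defined from an independent copy of the sample, and let $\sigma_i$ be independent uniform signs. Jensen's inequality and the symmetry of $\ell_i'-\ell_i$ give
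$$\mathbb E\sup_h(\pm D(h))\le\frac1m\,\mathbb E\sup_h\sum_i\sigma_i\bigl(\ell_i'(h)-\ell_i(h)\bigr)\le\frac2m\,\mathbb E\sup_h\sum_i\sigma_i\ell_i(h).$$

Now fix the data and put $c=\sqrt{\pi/2}$, so that $\|v\|_2=c\,\mathbb E|\langle\xi_i,v\rangle|$ for all $v\in\mathbb R^M$. For every bounded $B:\mathcal H\to\mathbb R$, the Lipschitz property of $L$ gives
$$\begin{aligned}
2\,\mathbb E_{\sigma_i}\sup_h\bigl[B(h)+\sigma_i\ell_i(h)\bigr]
&=\sup_{h,h'}\bigl[B(h)+B(h')+\ell_i(h)-\ell_i(h')\bigr]\\
&\le\mathbb E_{\xi_i}\sup_{h,h'}\bigl[B(h)+B(h')+c\,|\langle\xi_i,h(X_i)-h'(X_i)\rangle|\bigr]\\
&=2\,\mathbb E_{\xi_i}\sup_h\bigl[B(h)+c\,\langle\xi_i,h(X_i)\rangle\bigr].
\end{aligned}$$
In the last step we drop the absolute value by exchanging $h$ and $h'$, and we use that $-\xi_i$ has the law of $\xi_i$.

Apply this for $i=1,\dots,m$ in turn, each time conditioning on the other summands and taking $B$ to be their sum. Every $\sigma_i\ell_i(h)$ is then replaced by $c\langle\xi_i,h(X_i)\rangle$. The lemma follows because $4c<6$. ∎

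### A.2 Proof for Section 3

*Proof of Lemma 2.* (a) The map $(a,b)\mapsto a+b/k$ is a bijection $\Gamma_k\times\Gamma_l\to\Gamma_{kl}$ that commutes with $G$. The orbit of $(a,b)$ determines the pair of orbits $(Ga,Gb)$, and every pair occurs.

(b) Clearly $N_{S_n}(k)\le N_G(k)\le k^n$. The remaining bound is a discrete form of the coset argument of Sannai et al. (2021, Proposition 3). The group $S_n$ is a union of $n!/|G|$ cosets $G\tau$, so each $S_n$-orbit splits into at most $n!/|G|$ orbits of $G$. By the inequality of arithmetic and geometric means,
$$N_G(k)\le\frac{n!}{|G|}\binom{n+k-1}n=\frac{k(k+1)\cdots(k+n-1)}{|G|}\le\frac{(k+n/2)^n}{|G|}.\qquad∎$$

### A.3 Proof for Section 6

*Proof of Theorem 4.* Given the sample, define
$$d(x)=\min\Bigl\{1,\ \min_{1\le i\le m,\ g\in G}\|x-gX_i\|_\infty\Bigr\}.$$
This function is $G$-invariant and $1$-regular. It is also a DNN. Indeed, $a=\mathrm{ReLU}(a)-\mathrm{ReLU}(-a)$ and $|a|=\mathrm{ReLU}(a)+\mathrm{ReLU}(-a)$, the maximum and minimum of $a,b$ are $(a+b\pm|a-b|)/2$, and a final ReLU does not change a nonnegative output. The architecture depends only on $n$, $m$ and $|G|$. Since $R_m(d)=0$, we have $\mathcal G(\mathcal F_1^G)\ge R(d)$.

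(a) For $\lambda>0$, the DNN $\min\{1,\lambda d\}$ lies in $\mathcal F^G$ and has empirical loss $0$. As $\lambda\to\infty$, it increases to $1$ outside a finite set, so its expected loss tends to $1$. The gap cannot exceed $1$, since $0\le L\le1$.

(b) Put $r=\frac12(|G|m)^{-1/n}$. For $0\le s\le r$, the set $\{d\le s\}$ is covered by $|G|m$ cubes of side $2s$. Its volume is thus at most $(s/r)^n\le s/r$. Hence
$$R(d)\ge\int_0^r(1-s/r)\,ds=r/2 .$$

(c) Let $\kappa=\kappa_G(m)$. Since $N_G(2)\ge2$, Lemma 2(a) gives $N_G(2\kappa)>2m$. Draw $X$ by choosing a uniformly random orbit of $\Gamma_{2\kappa}$ and then a uniformly random point of it. The sample meets at most $m$ orbits. The other orbits carry more than half of the mass, and $d\ge1/(2\kappa)$ on them. Hence $R(d)\ge1/(4\kappa)$. ∎

*Proof of Corollary 2.* Multiply (1) by $m^{1/n}$. By Theorem 4(b), the left side is at least $\frac14|G|^{-1/n}$. Since $n\ge3$, the right side tends to $\sqrt{C/|G|}$, which is smaller. The last claim follows from $(n!)^{1-2/n}\to\infty$. ∎

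*Proof of Proposition 1.* Put $t=\sqrt{2\log(1/2\varepsilon)}$, so that $1-2\varepsilon=1-e^{-t^2/2}$. Write $\mathcal G=\mathcal G(\mathcal F_1^G)$.

For $n=1$, inequality (1) reads $\sqrt m\,\mathcal G\le t+\sqrt{C/m}$. Consider the three networks $\mathrm{ReLU}(x-a)$ with $a\in\{0,\frac13,\frac23\}$. No nontrivial linear combination of them is constant on $[0,1]$. By the central limit theorem, their three values of $\sqrt m\,(R-R_m)$ converge jointly to a Gaussian vector with a bounded density. So the upper limit of the probability of (1) is at most $c_1t^3$, with an absolute constant $c_1$. This is less than $1-e^{-t^2/2}$ when $t$ is small.

For $n=2$, inequality (1) reads $\sqrt m\,\mathcal G\le\sqrt C+t$. We use the theorem of Ajtai et al. (1984) in its dual form; see Kloeckner (2020, equation (1)). It gives $c_2>0$ such that, for uniform samples on $[0,1]^2$ and all large $m$,
$$\mathbb E\sup_h\Bigl|\int_Ih\,dx-\frac1m\sum_ih(X_i)\Bigr|\ge c_2\sqrt{\frac{\log m}m},$$
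where $h$ ranges over the $1$-Lipschitz functions. After changing $c_2$, we may take the Lipschitz condition in the maximum norm. After subtracting a constant, each $h$ has values in $[0,1]$. The network
$$x\mapsto\min\Bigl\{1,\ \min_{z\in\Gamma_k}\bigl(h(z)+\|x-z\|_\infty\bigr)\Bigr\}$$
belongs to $\mathcal F_1^G$ and lies between $h$ and $h+2/k$. Letting $k\to\infty$ gives $\sqrt m\,\mathbb E\mathcal G\ge c_2\sqrt{\log m}$. By (2) applied to $-\mathcal G$, the probability of (1) tends to $0$. ∎
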